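# Meta-Reinforcement Learning without Solving the Training Tasks: Global Optimality and a Sharp Description-Length Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reinforcement learning (meta-RL) targets problems in which each task can be explored only a few times. When this limit also applies to the training tasks, a good meta-policy may have to be found before any task can be solved. We show that this is possible and determine its cost. Suppose that each of $T$ tasks allows $K$ data collections of $n$ episodes, and that the tasks lie in a model class of bounded coverability. For any finite class $\Phi$ of meta-policies, we construct a meta-learner whose average gap to the task-specific optima is at most
$$\frac{\mathcal{V}ar+\log|\Phi|/T}{K\log(n/d)}+7\varepsilon .$$
Here $\mathcal{V}ar$ is the KL variance of the optimal policies, and $d$ is polynomial in the problem parameters and $1/\varepsilon$. A lower bound for all meta-learners matches both terms, including their leading constants. The same meta-update globally optimizes the meta-objective of any finite family of adaptation algorithms, using a number of tasks logarithmic in the size of the family. Neither result requires expert policies, gradient domination, or a lower bound on state visitation. The guarantees are statistical, and we also prove a conditional computational barrier.

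## 1 Introduction

Meta-RL [6, 8] uses experience from earlier tasks to reduce the exploration needed on a new one. Deploying a policy is often the expensive step, so the number of data collections per task is a central resource.

Xu and Zhu [19] proposed to compare the adapted policy with the optimal policy of each task, which they call the **all-task optimum comparator**. For adaptation from one data collection, they bound the expected gap by a meta-training error plus a multiple of the task variance. Their analysis uses exact value functions and assumes that every policy visits every state. It also assumes gradient domination, i.e., that a small gradient of the meta-objective implies near-optimality. The earlier guarantee in [15] instead assumes an expert policy for each training task.

These assumptions remove a circularity. A good meta-policy is learned from solved tasks, but solving a task with few data collections requires a good meta-policy. Consider tasks that all require one long, unknown action sequence, followed by a short task-specific one. The right meta-policy makes every task easy. Yet no learner with a small budget per task solves the early training tasks, and the gradient at an uninformed meta-policy is exponentially small.

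We ask whether meta-training can succeed in this situation, and how many tasks it needs. The answer is that each data collection resolves about $\log n$ nats of the description of the optimal behavior. The shared part of the description is paid for once, in installments over many tasks. The task-specific part is paid for on each task.

**Table 1: Guarantees for meta-RL.**

| | Optimality of meta-objective | All-task optimum | Matching lower bound |
|---|---|---|---|
| [7] | Stationary points | × | × |
| [15] | × | With expert policies | × |
| [19] | Under gradient domination | Under gradient domination and state visitation | × |
| This paper | For coverable model classes | For coverable model classes | ✓ |

**Main contribution.** We develop a meta-algorithm that moves weight toward the candidates that the data *failed to evaluate*, regardless of their return.

(i) For any finite family $\Phi$ of adaptation algorithms, one stream of data simulates all members at once. Over the whole task sequence, each member is delayed by only about $\log|\Phi|/\log n$ data collections. This gives an $O(\varepsilon)$-global maximizer of the meta-objective from $O(\log|\Phi|/\varepsilon^2)$ tasks, with no more data collections per task than MAML-style training uses (Theorem 1).

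(ii) For any sequence of tasks, the cumulative gap to the task-specific optima is at most the two-part description length of the optimal policies divided by $K\log(n/d)$, up to $7\varepsilon$ per task (Theorem 2).

(iii) No meta-learner improves on (ii), even on tasks with three states (Theorem 3). Without coverability, exponentially more tasks may be needed.

## 2 Related works

**Theory of meta-RL.** Convergence of MAML to stationary points is shown in [7], and [17] gives conditions under which such points are near-optimal. Bounds in terms of task similarity appear in [11, 19]. These works analyze policy optimization and leave aside the cost of exploring hard training tasks.

**Changing dynamics.** If each task is fully revealed after it is played, one can compete with a policy class $\Phi$ at a cost logarithmic in $|\Phi|$ [1]. If only one episode per task is observed, the cost can be exponential in the horizon [16]. Paper [13] restores the logarithmic cost when the changes come from a revealed opponent in a fixed game. Theorem 1 with $K=1$ shows that one non-adaptive batch of polynomial size per task is enough.

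**Few data collections and coverage.** For a single task with horizon $H$, about $H$ deployments suffice in tabular MDPs and, under reachability, in linear MDPs. In the worst case $\Omega(H/\log n)$ are needed [10, 20]. Our lower bound extends the locks used there to task sequences. Coverability was introduced in [18] and used for model-based exploration in [2]. The role of a fixed base policy's coverage is studied in [4, 9, 12]. The conversion from KL divergence to coverage in Appendix C is of the kind used in [4]. Single-task exploration is a tool in this paper, and our contribution is the guarantee across tasks.

**Origins of the techniques.** Increasing the weight of unresolved candidates is the idea of Clarkson's algorithm [5]. Steering toward the unknown part of a model follows R-max [3]. Evaluating a learning algorithm on data collected by another policy is studied in [14]. The likelihood analysis in Appendix A is standard.

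## 3 Problem statement

**MDP.** All tasks share finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, and an initial state $s_1$. A task $\tau$ is given by unknown kernels $P_\tau=(P_{\tau,h}(\cdot|s,a))_{h\le H}$. The return of a trajectory $\xi=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ is a known function $R(\xi)\in[0,1]$. Task-dependent rewards are included by appending to each state a random bit whose mean is the last reward. Logarithms are natural.

**Policy and value function.** Policies may be randomized and history-dependent. In particular, drawing a policy at the start of an episode is again a policy. For a prefix $\omega$ of a trajectory, let $\pi(\omega)$ and $P(\omega)$ be the products of its action probabilities and of its transition probabilities. The trajectory law $P^\pi$ gives $\omega$ the probability $P(\omega)\pi(\omega)$.

Let $\nu_h^\pi$ be the law of $x_h=(s_h,a_h)$, and let $J_\tau(\pi)$ be the expected return. Fix any optimal policy $\pi^*_\tau$ for each task.

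**Model class.** The coverability [18] of a model is $\max_h\sum_x\max_\pi\nu^\pi_h(x)$. Fix $\varepsilon\in(0,1)$.

**Assumption 1.** The learner knows a finite class $\mathcal M$ of models, each of coverability at most $C$. For every task, some member of $\mathcal M$ has all its transition distributions within total variation $\varepsilon/(2nKH)$ of those of the task.

Tabular tasks always satisfy this assumption, using a grid with $C\le|\mathcal S||\mathcal A|$ and $\log|\mathcal M|=\tilde O(|\mathcal S|^2|\mathcal A|H)$. Kernels of rank $r$ have $C\le r|\mathcal A|$, however large $\mathcal S$ is. Throughout,
$$\iota\triangleq\log(2K|\mathcal M|/\varepsilon),\qquad d\triangleq300\,CH^4K^5\varepsilon^{-5}\iota .$$

**Meta-reinforcement learning.** Tasks $\tau_1,\dots,\tau_T$ arrive one at a time. Unless stated otherwise, they are i.i.d. from an unknown distribution $\mathbb P(\Gamma)$. On each task the learner has $K$ *rounds*. In a round, it fixes a policy and collects $n$ episodes with it. It then outputs a policy $\hat\pi_t$ and never returns to the task. One-time data collection is the case $K=1$.

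**Optimality metric.** Following [19], we use the averaged task-expected optimality gap
$$\mathrm{TEOG}\triangleq\frac1T\sum_{t=1}^T\mathbb E\big[J_{\tau_t}(\pi^*_{\tau_t})-J_{\tau_t}(\hat\pi_t)\big].$$
The $t$-th term is the meta-test gap on a new task after $t-1$ training tasks.

**Policy distance and task variance.** For $L\ge0$, define
$$\mathrm{KL}_\tau(\pi\|\pi')\triangleq D_{\rm KL}(P^\pi_\tau\|P^{\pi'}_\tau),\qquad D^L_\tau(\pi\|\pi')\triangleq\max_E\big[P_\tau^\pi(E)-e^LP_\tau^{\pi'}(E)\big],$$
where $E$ ranges over events. The second quantity is at most the probability under $\pi$ that $\pi(\xi)>e^L\pi'(\xi)$. For a finite class of meta-policies $\{\pi_\phi\}_{\phi\in\Phi}$, the task variance is
$$\mathcal Var\triangleq\min_{\phi\in\Phi}\mathbb E_{\tau\sim\mathbb P(\Gamma)}\mathrm{KL}_\tau(\pi^*_\tau\|\pi_\phi).$$

The corresponding variance in [19] averages the per-state divergence under the meta-policy. If the policies are Markov and the meta-policies visit each state at each step with probability at least $\epsilon_0$, then $\mathcal Var$ is at most $H/\epsilon_0$ times the finite-horizon form of that variance.

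The class of all Markov meta-policies is handled by rounding each probability up to a multiple of $\varepsilon/(|\mathcal A|H)$ and renormalizing. This increases $\mathcal Var$ by at most $\varepsilon$ and gives $\log|\Phi|=\tilde O(|\mathcal S||\mathcal A|H)$.

## 4 Meta-Reinforcement Learning Framework

The meta-parameter is a distribution $w$ on $\Phi$. A within-task algorithm uses $w$ to explore one task. It returns a policy, together with a *deficit* $z(\phi)\ge0$ that measures how far the data fell short of evaluating each candidate $\phi$.

**Model fitting.** Both within-task algorithms spend a round as follows. Given a policy $\sigma$ and an accuracy $\zeta$, the procedure $\mathrm{Fit}(\sigma,\zeta)$ collects $n$ episodes with $\sigma$ and computes a maximum likelihood model $\hat P\in\mathcal M$. Let $\hat\nu$ denote the occupancies in $\hat P$. The procedure marks as unreliable the sets
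$$U_h\triangleq\Big\{x:\hat\nu^\sigma_h(x)\le\theta\max_\pi\hat\nu^\pi_h(x)\Big\},\qquad\theta\triangleq\frac{4\alpha H^2}{\zeta^2},\qquad\alpha\triangleq\frac{8\iota}n .$$
Write $P$ for the current task, $D_{\rm H}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and $\Delta_h(x)=D_{\rm H}(P_h(\cdot|x),\hat P_h(\cdot|x))$.

**Proposition 1 (Reliable fitting).** *Suppose that Assumption 1 holds. Then always*
$$\sum_h\hat\nu_h^\sigma(U_h)\le\theta HC.\tag{1}$$
*With probability at least $1-\varepsilon/K$, the fit is* good*, meaning that*
$$D^2_{\rm H}(P^\sigma,\hat P^\sigma)\le\alpha\quad\text{and}\quad\sum_{x\notin U_h}\hat\nu^\pi_h(x)\Delta_h(x)^2\le\frac{\zeta^2}{H^2}\ \text{ for all }h,\pi.\tag{2}$$

The proof is in Appendix A.

**Within-task algorithm for a family of adaptation procedures.** Let each $\phi$ index a procedure that makes $K_0<K$ successive requests and then outputs a policy. A request asks for $m\ge1$ episodes under a policy, which may depend on earlier answers and on a random seed. We treat the output as request number $K_0+1$.

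Examples are MAML or the adaptation step of [19] from a finite set of initializations, and black-box learners with finite-precision weights. No regularity in $\phi$ is needed. The meta-objective $F(\phi)$ is the expected return of the output on a task drawn from $\mathbb P(\Gamma)$.

Let $b\triangleq\log(n/(m^2d))$ and $\zeta_1\triangleq\varepsilon/(K\sqrt{3m})$. The algorithm $\mathcal Alg^{(1)}$ starts a copy of every procedure, with a delay counter $u(\phi)=0$. In each of the $K$ rounds, as long as some copy is unfinished, it does the following.

1. Form the mixture $\sigma$ of the pending requests, with weights proportional to $w(\phi)e^{bu(\phi)}$. Run $\mathrm{Fit}(\sigma,\zeta_1)$.
2. Call a request $\pi$ *certified* if $\sum_h\hat\nu_h^\pi(U_h)\le\zeta_1^2/H$.
3. Answer each certified non-final request with $m$ episodes simulated from $\hat P$. For a certified final request, record its return in $\hat P$ as the score $\hat J(\phi)$, and mark the copy finished.
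4. Leave each uncertified request pending, and add one to its counter.

It returns $z=bu$ and the finished output with the highest score, or any policy if there is none. Unfinished copies receive the score $0$.

**Within-task algorithm for a class of meta-policies.** Now let $\phi$ index meta-policies $\pi_\phi$, and set
$$\Lambda\triangleq K\log(n/d),\qquad N\triangleq n/(\varepsilon d),\qquad\zeta_2\triangleq\varepsilon/K^2 .$$
We treat the choice of $\phi$ as an additional first action. A *labeled policy* draws a label $\phi$ and then acts in a way that may depend on it. A labeled prefix $\omega$ includes the label, and $\pi(\omega)$ includes its probability. Let $\mu$ be the labeled policy that draws $\phi\sim w$ and follows $\pi_\phi$.

Round $j$ of $\mathcal Alg^{(2)}$ runs $\mathrm{Fit}(\sigma_j,\zeta_2)$, ignoring the labels, and obtains $\hat P^j$ and $U^j$. Along a trajectory, let $h_j$ be the first step $h$ with $x_h\in U_h^j$, or $H+1$ if there is none. After $k$ rounds, define the following.

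- The stopping time is $\rho_k\triangleq\max_{j\le k}h_j$.
- The *frontier* $\mathcal E_k$ is the set of prefixes that end with the action at a step $h=\rho_k\le H$.
- The *stopped trajectory* is this prefix if $\rho_k\le H$, and the whole trajectory otherwise.
- The *patched model* $\tilde P_k$ uses, at each step $h<\rho_k$, the kernel of $\hat P^j$ for the smallest $j$ with $h<h_j$.

The first policy is $\sigma_1=\mu$. The policy $\sigma_{k+1}$ maximizes the clipped frontier mass
$$c_k(\pi)\triangleq\sum_{\omega\in\mathcal E_k}\tilde P_k(\omega)\min\{\pi(\omega),N^k\mu(\omega)\}\tag{3}$$
over labeled policies, and follows $\pi_\phi$ after step $\rho_k$. Let $\kappa_k\triangleq\max_\pi c_k(\pi)$.

After round $K$, the algorithm outputs a maximizer $\hat\pi$ of $\tilde J(\pi)\triangleq\mathbb E_{\tilde P_K^\pi}[R\,\mathbf 1\{\rho_K=H+1\}]$. To compute the deficits, define, with unlabeled policies and prefixes,
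$$c^\phi(L)\triangleq\max_\pi\sum_{\omega\in\mathcal E_K}\tilde P_K(\omega)\min\{\pi(\omega),e^L\pi_\phi(\omega)\}.$$
This function is continuous and nondecreasing in $L$. The deficit $z(\phi)$ is the smallest $z\in[0,\Lambda]$ with $c^\phi(\Lambda-z)\le\kappa_K$, or $\Lambda$ if there is none.

**Meta-algorithm.** The same update serves both within-task algorithms.

> **Algorithm 1: Meta-training by deficit reweighting**
>
> 1. Let $w_1$ be uniform on $\Phi$.
> 2. For $t=1,\dots,T$:
>    - Run $\mathcal Alg^{(1)}$ or $\mathcal Alg^{(2)}$ on $\tau_t$ with $w_t$, and obtain $\hat\pi_t$ and $z_t$.
>    - Set $w_{t+1}(\phi)\propto w_t(\phi)e^{z_t(\phi)}$.

Unrolling the update and using $w_{T+1}(\phi)\le1$ gives, for every $\phi$,
$$\sum_{t=1}^Tz_t(\phi)\le\log|\Phi|+\sum_{t=1}^T\log\sum_{\phi'}w_t(\phi')e^{z_t(\phi')}.\tag{4}$$

## 5 Theoretical Results

### 5.1 Optimality of the meta-objective

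The first lemma shows that all procedures are run simultaneously, with an additive delay.

**Lemma 1.** *Suppose that Assumption 1 holds and $n>m^2d$. Algorithm 1 with $\mathcal Alg^{(1)}$ always satisfies*
$$\max_{\phi\in\Phi}\sum_{t=1}^Tu_t(\phi)\le\frac{\log|\Phi|}{b}+\varepsilon T .$$

**Theorem 1 (Global optimality for any adaptation family).** *Under the conditions of Lemma 1, let*
$$\beta\triangleq\frac{\log|\Phi|}{T(K-K_0)\log(n/(m^2d))}.$$

*(i) The adapted policies satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\,J_{\tau_t}(\hat\pi_t)\ge\max_\phi F(\phi)-\beta-5\varepsilon .$$

*(ii) A meta-parameter $\hat\phi$ that maximizes $\sum_t\hat J_t(\phi)$ satisfies*
$$\mathbb E\,F(\hat\phi)\ge\max_\phi F(\phi)-\sqrt{\frac{\log|\Phi|}{2T}}-\beta-7\varepsilon .$$

The proofs are in Appendix B.

For one-time adaptation, take $K_0=1$ and $K=2$. The meta-training of [19] also collects data twice per task. With batches of size $\lceil3m^2d\rceil$, part (ii) finds an $O(\varepsilon)$-global maximizer from $O(\log|\Phi|/\varepsilon^2)$ tasks. At meta-test, $\hat\phi$ is run unchanged, with its original $m$ episodes. Thus gradient domination is statistically unnecessary under Assumption 1.

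### 5.2 Near-optimality under all-task optimum

The next lemma shows that the deficits are small on average under $w$. It also shows that a small deficit gives a guarantee against every policy near $\pi_\phi$.

**Lemma 2.** *Suppose that Assumption 1 holds and $n>d$. Run $\mathcal Alg^{(2)}$ on any task $\tau$ with any $w$.*

*(i) Always, $\sum_\phi w(\phi)e^{z(\phi)}\le1+\varepsilon\Lambda$.*

*(ii) With probability at least $1-\varepsilon$, for every $\phi$ with $z(\phi)<\Lambda$ and every policy $\pi$,*
$$J_\tau(\pi)-J_\tau(\hat\pi)\le D_\tau^{\Lambda-z(\phi)}(\pi\|\pi_\phi)+5\varepsilon .$$

**Theorem 2 (Description-length law).** *Suppose that Assumption 1 holds and $n>d$. Run Algorithm 1 with $\mathcal Alg^{(2)}$.*

*(i) For every fixed task sequence, every $\phi\in\Phi$, and all policies $\pi_1,\dots,\pi_T$,*
$$\sum_{t=1}^T\mathbb E\big[J_{\tau_t}(\pi_t)-J_{\tau_t}(\hat\pi_t)\big]\le\frac{\log|\Phi|+\sum_t\mathrm{KL}_{\tau_t}(\pi_t\|\pi_\phi)}{K\log(n/d)}+7\varepsilon T.\tag{5}$$
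*In particular, for i.i.d. tasks,*
$$\mathrm{TEOG}\le\frac{\mathcal Var+\log|\Phi|/T}{K\log(n/d)}+7\varepsilon.\tag{6}$$

*(ii) For i.i.d. tasks and every $L\in(0,\Lambda)$,*
$$\mathrm{TEOG}\le\min_\phi\mathbb E_\tau D^L_\tau(\pi^*_\tau\|\pi_\phi)+\frac{\log|\Phi|/T+\varepsilon\Lambda}{\Lambda-L}+6\varepsilon .$$

The proofs are in Appendix C.

For deterministic comparators, the numerator in (5) is the expected length of a two-part code. The code names $\phi$ once, and then uses $\pi_\phi$ to encode the actions along one trajectory per task. The meta-training term in (6) decays as $1/(TK)$. A round spent on an earlier task is therefore as useful for learning the shared part as a round spent on the current one.

Part (ii) shows that the variance need not be an error floor. Suppose that some $\phi$ satisfies $\pi^*_\tau(\xi)\le e^L\pi_\phi(\xi)$ on all optimal trajectories. Then $\mathrm{TEOG}\le9\varepsilon$ as soon as $\Lambda\ge2L$ and $T\ge\log|\Phi|/(\varepsilon L)$. The algorithm does not need to know $\phi$, $L$, or $\mathcal Var$.

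### 5.3 Lower bounds

**Theorem 3 (Lower bound for all meta-learners).** *Fix $V\ge0$ and a class size $|\Phi|$ that is a power of two. Let $\Lambda'\triangleq K\log(2nH/\varepsilon)$, and suppose that $(H-1)\log2\ge\max\{\Lambda',\log|\Phi|\}$. Set*
$$p\triangleq\min\Big\{1,\frac V{\Lambda'}\Big\},\qquad q\triangleq\min\Big\{1,\frac1T\Big\lfloor\frac{\log|\Phi|}{\Lambda'}\Big\rfloor\Big\}.$$

*(i) There are a class $\Phi$ of Markov meta-policies and a class $\mathcal M$ of tasks with three states and two actions, with $C\le6$ and $\log|\mathcal M|\le H$, for which the following holds. For every learner, some distribution on $\mathcal M$ has $\mathcal Var\le V$ and*
$$\mathrm{TEOG}\ge(1-\varepsilon)(p+q-pq).$$

*(ii) If coverability is unrestricted, there are classes with $|\mathcal M|=|\Phi|$ such that, for every learner, some task distribution has $\mathcal Var=0$ and $\mathrm{TEOG}\ge1-(nKT+1)/|\Phi|$.*

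The proof is in Appendix D.

If $n\ge d^2$, then $\Lambda'\le3\Lambda$. So (6) is optimal up to a constant factor, the integer rounding, and the additive $7\varepsilon$.

If $n\to\infty$ with $K,T,\varepsilon$ fixed and $H=O(\log n)$, then $\Lambda'/\Lambda\to1$ on this family. Hence neither coefficient in (6) can be reduced. With $V=0$, the theorem also shows that $\beta$ in Theorem 1(i) is sharp for $K_0=0$.

Our algorithms enumerate $\Phi$, and the next result shows that some inefficiency is unavoidable. The *learning parity with noise* (LPN) assumption concerns samples $(x,\langle x,y\rangle\oplus\eta)$. Here $y\in\{0,1\}^r$ is a fixed uniformly drawn key, $x$ is uniform, and $\eta\sim\mathrm{Bernoulli}(1/200)$. The assumption states that no algorithm running in time $\mathrm{poly}(r)$ distinguishes such samples from uniform ones with constant advantage.

**Proposition 2 (Computational barrier).** *Under LPN, no learner achieves (6) in time polynomial in $n,T,H,\log|\mathcal M|$, and $\log|\Phi|$, including the time to execute its policies. This holds even for $K=1$, $\varepsilon=1/100$, three states, and two actions.*

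The proof, also in Appendix D, encodes parities in the transitions as in [1].

## 6 Conclusion

Meta-training can succeed even when the per-task budget is far too small to solve a task from scratch. In coverable model classes, reweighting toward unevaluated candidates globally optimizes the meta-objective of any finite family. It also attains the optimal gap to the all-task optimum, which is the description length per task divided by $K\log n$ to leading order.

# Appendix: Analysis and Proof

## A Auxiliary results and proof of Proposition 1

We use the following standard facts.

- $D_{\rm H}$ is a metric and does not increase under marginalization.
- $D_{\rm H}^2/2\le D_{\rm TV}\le D_{\rm H}$.
- $1-D_{\rm H}^2/2$ is multiplicative over product measures, so $D_{\rm H}^2$ is subadditive over them.
- $\sqrt{p(E)}\le\sqrt{q(E)}+D_{\rm H}(p,q)$ for every event $E$.

*Proof of Proposition 1.* Summing the inequality that defines $U_h$ over $x$ and $h$ gives (1).

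Let $P'\in\mathcal M$ be the model close to $P$ from Assumption 1, and first suppose that the data come from $P'$. Take $Q\in\mathcal M$ with $D^2_{\rm H}(P'^\sigma,Q^\sigma)>2\iota/n$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $Q$ has likelihood at least that of $P'$ is at most
$$\big(1-D^2_{\rm H}(P'^\sigma,Q^\sigma)/2\big)^n\le e^{-\iota}.$$
By a union bound, $D_{\rm H}^2(P'^\sigma,\hat P^\sigma)\le2\iota/n$ except with probability $\varepsilon/(2K)$.

The laws of the $n$ episodes under $P$ and $P'$ are within total variation $\varepsilon/(2K)$. Under $P$, the same bound therefore fails with probability at most $\varepsilon/K$. Moreover, $D_{\rm H}^2(P^\sigma,P'^\sigma)\le\varepsilon/(nK)\le2\iota/n$. The triangle inequality gives the first part of (2).

Now consider the laws of $(x_h,s_{h+1})$. We have
$$\Big(\sum_x\hat\nu^\sigma_h(x)\Delta_h(x)^2\Big)^{1/2}=D_{\rm H}(\hat\nu^\sigma_h\otimes\hat P_h,\hat\nu_h^\sigma\otimes P_h)\le D_{\rm H}(\hat\nu^\sigma_h\otimes\hat P_h,\nu_h^\sigma\otimes P_h)+D_{\rm H}(\nu_h^\sigma,\hat\nu_h^\sigma)\le2\sqrt\alpha .$$
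Outside $U_h$, every policy has $\hat\nu^\pi_h\le\hat\nu^\sigma_h/\theta$. Since $4\alpha/\theta=\zeta^2/H^2$, the second part of (2) follows. ∎

## B Optimality of the meta-objective

### B.1 Proof of Lemma 1

In a given round, $\sum_h\hat\nu_h^\sigma(U_h)$ is the weighted average of $\sum_h\hat\nu_h^\pi(U_h)$ over the pending requests $\pi$. By (1) and Markov's inequality, the fraction of the mixture weight on uncertified requests is at most
$$\frac{\theta H^2C}{\zeta_1^2}=\frac{288\,\iota CH^4K^4m^2}{n\varepsilon^4}\le\frac\varepsilon Ke^{-b}.$$
Thus one round multiplies $\sum_\phi w(\phi)e^{bu(\phi)}$ by at most
$$1+(e^b-1)e^{-b}\varepsilon/K\le1+\varepsilon b/K .$$
After $K$ rounds, $\log\sum_\phi w(\phi)e^{z(\phi)}\le\varepsilon b$. Substitute this into (4) and divide by $b$. ∎

### B.2 Proof of Theorem 1

**Certified requests are accurate.** Suppose that the fit is good and $\pi$ is certified. Let $Q_h$ be the trajectory law of $\pi$ when the first $h$ transitions use $\hat P$ and the others use $P$. Then $D_{\rm H}^2(Q_{h-1},Q_h)=\sum_x\hat\nu^\pi_h(x)\Delta_h(x)^2$. The triangle inequality, Cauchy–Schwarz, (2), and $\Delta_h^2\le2$ give
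$$D^2_{\rm H}(P^\pi,\hat P^\pi)\le H\sum_h\sum_x\hat\nu_h^\pi(x)\Delta_h(x)^2\le H\Big(\frac{\zeta_1^2}H+\frac{2\zeta_1^2}H\Big)=3\zeta_1^2 .$$
So $m$ simulated episodes are within total variation $\sqrt{3m}\,\zeta_1=\varepsilon/K$ of $m$ true episodes. The return of $\pi$ in $\hat P$ is within $\varepsilon$ of its true return.

**Coupling.** Fix $\phi$ and $t$. We construct an ideal run of procedure $\phi$ on $\tau_t$, with the same seed as the copy.

As long as the two runs agree, couple each simulated answer maximally with $m$ fresh true episodes, conditionally on everything that precedes it. Give the true episodes to the ideal run. After a disagreement, or after round $K$, complete the ideal run with independent true episodes.

The model $\hat P$ and the decision to certify are fixed before an answer is drawn. Hence every answer of the ideal run has the correct conditional law. The true return $Y_t(\phi)$ of its output therefore has mean $F(\phi)$, given the history before task $t$ is drawn.

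Let $B_t(\phi)$ indicate that some fit on task $t$ is not good or that the two runs disagree. Its conditional mean is at most $2\varepsilon$. Let $I_t(\phi)$ indicate that the copy is unfinished. If both indicators vanish, the copy's output has return $Y_t(\phi)$, and the scores of all finished copies are $\varepsilon$-accurate. Therefore
$$J_{\tau_t}(\hat\pi_t)\ge Y_t(\phi)-2\varepsilon-B_t(\phi)-I_t(\phi),\tag{7}$$
$$Y_t(\phi)-\varepsilon-B_t(\phi)-I_t(\phi)\le\hat J_t(\phi)\le Y_t(\phi)+\varepsilon+B_t(\phi).\tag{8}$$

**Part (i).** An unfinished copy was certified in at most $K_0$ rounds, so $u_t(\phi)\ge K-K_0$. Lemma 1 gives $\frac1T\sum_tI_t(\phi)\le\beta+\varepsilon$. Average (7) over $t$ and take expectations.

**Part (ii).** By (8), $\hat J_t(\phi)\in[0,1]$ has conditional mean at most $F(\phi)+3\varepsilon$. Hoeffding's lemma gives, for every $\lambda>0$ and every $\phi$,
$$\mathbb E\exp\Big(\lambda\sum_t\big(\hat J_t(\phi)-F(\phi)-3\varepsilon\big)\Big)\le e^{\lambda^2T/8}.$$
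Sum over $\phi$, apply Jensen's inequality, and optimize $\lambda$. This yields
$$\mathbb E\max_\phi\Big[\frac1T\sum_t\hat J_t(\phi)-F(\phi)\Big]\le\sqrt{\frac{\log|\Phi|}{2T}}+3\varepsilon .$$
On the other hand, the definition of $\hat\phi$ and the lower bound in (8) give
$$\mathbb E\,\frac1T\sum_t\hat J_t(\hat\phi)\ge\max_\phi F(\phi)-\beta-4\varepsilon .$$
Combining the last two inequalities proves (ii). ∎

## C Near-optimality under all-task optimum

### C.1 Important lemmas

**Lemma 3.** *Suppose that the first $k$ fits of $\mathcal Alg^{(2)}$ are good.*

*(i) For every policy, labeled or not, the laws of the trajectory stopped at $\rho_k$ under $P$ and under $\tilde P_k$ are within total variation $\varepsilon/K$.*

*(ii) $P^{\sigma_k}(\rho_k\le H)\le\varepsilon/(KN)$.*

*Proof.* (i) Along a trajectory drawn from $P^\pi$, define
$$r_{j,h}=\min\Big\{1,\frac{\hat P^j_h(s_{h+1}|x_h)}{P_h(s_{h+1}|x_h)}\Big\},\qquad G_j=\prod_{h<h_j}r_{j,h}.$$
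The likelihood ratio $\tilde P_k/P$ of the stopped trajectory is at least $\prod_{j\le k}G_j$. Indeed, each of its factors dominates a distinct factor of this product, and all factors of the product are at most one. The total variation distance is therefore at most $\sum_{j\le k}\mathbb E[1-G_j]$.

Write
$$1-G_j=\sum_{h<h_j}(1-r_{j,h})\prod_{i<h}r_{j,i}.$$
Let $\omega$ be the prefix ending at $x_h$. Given $\omega$, the mean of $1-r_{j,h}$ is the total variation distance between the two kernels at $x_h$, which is at most $\Delta^j_h(x_h)$. Also, $P(\omega)\prod_{i<h}r_{j,i}\le\hat P^j(\omega)$, and $h<h_j$ implies $x_h\notin U_h^j$. By Cauchy–Schwarz and (2),
$$\mathbb E[1-G_j]\le\sum_h\sum_{x\notin U^j_h}\hat\nu^{j,\pi}_h(x)\Delta^j_h(x)\le\zeta_2 .$$
The sum over $j$ is at most $K\zeta_2=\varepsilon/K$.

(ii) The event $\rho_k\le H$ implies $h_k\le H$. By (1) and (2), its probability is at most
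$$\big(\sqrt{\theta HC}+\sqrt\alpha\big)^2\le\frac{10\alpha H^3C}{\zeta_2^2}=\frac{80\,\iota CH^3K^4}{n\varepsilon^2}\le\frac{\varepsilon}{KN}.\qquad∎$$

Call $\omega\in\mathcal E_k$ *saturated* if $\sigma_{k+1}(\omega)\ge N^k\mu(\omega)$. The next lemma bounds the probability of the remaining prefixes under all policies, however far they are from $\mu$.

**Lemma 4.** *Under $\tilde P_k$, every labeled policy reaches an unsaturated prefix of $\mathcal E_k$ with probability at most $\kappa_k$.*

*Proof.* The vectors $(\pi(\omega))_{\omega\in\mathcal E_k}$ form a compact convex set. For $y\in[0,1]^{\mathcal E_k}$, let
$$G(\pi,y)=\sum_{\omega\in\mathcal E_k}\tilde P_k(\omega)\big[y(\omega)\pi(\omega)+(1-y(\omega))N^k\mu(\omega)\big].$$
Then $c_k(\pi)=\min_yG(\pi,y)$. By the minimax theorem, some $y^*$ satisfies $G(\pi,y^*)\le\kappa_k$ for all $\pi$.

Since $c_k(\sigma_{k+1})=\kappa_k$, the vector $y^*$ minimizes $G(\sigma_{k+1},\cdot)$. This forces $y^*(\omega)=1$ at every unsaturated $\omega$ with $\tilde P_k(\omega)>0$. The probability in question is thus at most $G(\pi,y^*)\le\kappa_k$. ∎

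**Lemma 5.** *If all $K$ fits are good, then $\kappa_K\le3\varepsilon$.*

*Proof.* The sum in (3) is the expectation under $\pi$ of a $[0,1]$-valued function of the stopped trajectory. By Lemma 3(i), replacing the patched model by $P$ changes it by at most $\varepsilon/K$. With Lemma 3(ii), this gives
$$\kappa_1\le NP^\mu(\rho_1\le H)+\varepsilon/K\le2\varepsilon/K .$$

Now let $1\le k<K$ and fix a labeled policy $\pi$. Since $\rho_k\le\rho_{k+1}$, each $\omega'\in\mathcal E_{k+1}$ equals or extends a unique $\omega\in\mathcal E_k$. Split
$$\sum_{\omega'\in\mathcal E_{k+1}}P(\omega')\min\{\pi(\omega'),N^{k+1}\mu(\omega')\}$$
into two parts.

- If $\omega$ is saturated, then $\sigma_{k+1}(\omega')\ge N^k\mu(\omega')$, because both policies follow $\pi_\phi$ after $\omega$. These terms sum to at most $NP^{\sigma_{k+1}}(\rho_{k+1}\le H)\le\varepsilon/K$.
- The other terms sum to at most the probability under $P^\pi$ of reaching an unsaturated prefix. By Lemmas 4 and 3(i), this is at most $\kappa_k+\varepsilon/K$.

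Passing from $P$ back to $\tilde P_{k+1}$ gives $\kappa_{k+1}\le\kappa_k+3\varepsilon/K$. The claim follows by induction. ∎

### C.2 Proof of Lemma 2

(i) Fix $v\in[0,\Lambda)$ and let $\Psi=\{\phi:z(\phi)>v\}$. Every $\phi\in\Psi$ has $c^\phi(\Lambda-v)>\kappa_K$. We claim that $w(\Psi)<\varepsilon e^{-v}$.

Suppose not. Since $e^\Lambda=(\varepsilon N)^K\le\varepsilon N^K$, every $\phi\in\Psi$ then satisfies
$$N^Kw(\phi)\ge e^{\Lambda-v}\,w(\phi\,|\,\Psi).$$
Let $\pi$ draw its label from $w(\cdot|\Psi)$ and then follow a maximizer in the definition of $c^\phi(\Lambda-v)$. Then
$$c_K(\pi)\ge\sum_{\phi\in\Psi}w(\phi|\Psi)\,c^\phi(\Lambda-v)>\kappa_K,$$
which contradicts the definition of $\kappa_K$. This proves the claim, and hence
$$\sum_\phi w(\phi)e^{z(\phi)}=1+\int_0^\Lambda e^v\,w(z>v)\,dv\le1+\varepsilon\Lambda .$$

(ii) All fits are good with probability at least $1-\varepsilon$, and we work on this event. Let $L=\Lambda-z(\phi)>0$. By Lemma 5, $c^\phi(L)\le\kappa_K\le3\varepsilon$. Since $R\le1$,
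$$J_\tau(\pi)\le\mathbb E_{P^\pi}\big[R\,\mathbf 1\{\rho_K=H+1\}\big]+\sum_{\omega\in\mathcal E_K}P(\omega)\min\{\pi(\omega),e^L\pi_\phi(\omega)\}+\sum_{\omega\in\mathcal E_K}P(\omega)\big(\pi(\omega)-e^L\pi_\phi(\omega)\big)_+ .$$

The first two terms together are the expectation of one $[0,1]$-valued function of the stopped trajectory. By Lemma 3(i), their sum is at most $\tilde J(\pi)+c^\phi(L)+\varepsilon$.

Distinct frontier prefixes define disjoint events, so the third term is at most $D^L_\tau(\pi\|\pi_\phi)$.

Finally, $\tilde J(\pi)\le\tilde J(\hat\pi)\le J_\tau(\hat\pi)+\varepsilon$, again by Lemma 3(i). Adding these bounds proves the claim. ∎

### C.3 Proof of Theorem 2

By (4) and Lemma 2(i), every $\phi$ satisfies
$$\sum_tz_t(\phi)\le\log|\Phi|+\varepsilon\Lambda T.\tag{9}$$

For $x\ge0$ and $L>0$, we have $Lx\le x\log x-x+e^L$ and $e^L\le1+Le^L$. Since $x\log x-x+1\ge0$, it follows that
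$$L(x-e^L)_+\le x\log x-x+1 .$$
Take $x=\pi(\xi)/\pi_\phi(\xi)$ and integrate against $P_\tau^{\pi_\phi}$. We obtain
$$L\,D^L_\tau(\pi\|\pi_\phi)\le\mathrm{KL}_\tau(\pi\|\pi_\phi),\tag{10}$$
which is trivial when the divergence is infinite.

(i) Let $g_t=(J_{\tau_t}(\pi_t)-J_{\tau_t}(\hat\pi_t)-5\varepsilon)_+$, so that $g_t\le1$. On the event of Lemma 2(ii), inequality (10) gives
$$g_t\,(\Lambda-z_t(\phi))\le\mathrm{KL}_{\tau_t}(\pi_t\|\pi_\phi).$$
This also holds when $z_t(\phi)=\Lambda$. Hence $g_t\Lambda\le\mathrm{KL}_{\tau_t}(\pi_t\|\pi_\phi)+z_t(\phi)$.

The complementary event adds at most $\varepsilon$ to the expected gap. Summing over $t$ and using (9) proves (5). For (6), take $\pi_t=\pi^*_{\tau_t}$, choose $\phi$ attaining $\mathcal Var$, and average over the tasks.

(ii) Take $\pi_t=\pi^*_{\tau_t}$. The quantity $D^L_\tau$ is nonincreasing in $L$. On the same event, therefore,
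$$g_t\le D^L_{\tau_t}(\pi_t\|\pi_\phi)+\mathbf 1\{z_t(\phi)>\Lambda-L\}\le D^L_{\tau_t}(\pi_t\|\pi_\phi)+\frac{z_t(\phi)}{\Lambda-L}.$$
Sum over $t$, take expectations, and use (9) as before. ∎

## D Proofs of lower bounds

### D.1 Proof of Theorem 3

**Construction.** Let $\ell_1=\log_2|\Phi|$ and $\ell_2=\lfloor\Lambda'/\log2\rfloor$. Both are at most $H-1$. The states are $0,1,2$, where $0$ is absorbing and $s_1=1$. The return is $\mathbf 1\{s_{H+1}\ne0\}$.

A task of type $i\in\{1,2\}$ has a password in $\{0,1\}^{\ell_i}$. Its first transition leads to state $i$. The process stays there unless an action at one of the steps $2,\dots,\ell_i+1$ differs from the corresponding password bit, in which case it moves to $0$. There are at most $2^H$ such tasks, and each has coverability at most $6$.

For $\phi\in\{0,1\}^{\ell_1}$, let $\pi_\phi$ play the bits of $\phi$ in state $1$ at steps $2,\dots,\ell_1+1$, and act uniformly otherwise.

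The task distribution indexed by $\phi$ is as follows. With probability $1-p$, the task has type 1 and password $\phi$. With probability $p$, it has type 2 and a fresh uniform password. Choose the optimal policies to be uniform outside the password steps. Their divergence from $\pi_\phi$ is $0$ for type 1 and $\ell_2\log2$ for type 2. So $\mathcal Var\le p\Lambda'\le V$.

**A round has at most $nH$ outcomes.** Fix the task types and all of the learner's randomness, including that used to draw actions. Given the past, each episode of a round is described by the string it would enter if it were never absorbed.

Let string $i$ have the longest common prefix with the password, and let $j\le H-1$ be the length of that prefix. The pair $(i,j)$ determines the first $j+1$ password bits, or the entire password if it has length $j$. No string matches more than $j$ initial bits. Hence $(i,j)$ determines every absorption time, and therefore all the data of the round.

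**Part (i).** Draw $\phi$ uniformly.

On a task of type 2, condition on all random choices except its password. The output enters one of at most $(nH)^K$ strings. It succeeds with probability at most
$$(nH)^K2^{-\ell_2}\le2(nH)^Ke^{-\Lambda'}\le\varepsilon .$$

On a task of type 1 with index $t\le qT$, condition on all random choices except $\phi$. Rounds on tasks of type 2 are then determined by the past. So the output enters one of at most $(nH)^{Kt}$ strings. It succeeds with probability at most
$$(nH)^{Kt}/|\Phi|\le(nH)^{Kt}e^{-t\Lambda'}\le\varepsilon .$$

Every task has optimal return $1$. The average of TEOG over $\phi$ is thus at least $(1-\varepsilon)(q+(1-q)p)$, and some $\phi$ attains this bound.

**Part (ii).** Use a single repeated task with a uniform password $\phi\in\{0,1\}^{\ell_1}$, and let $\pi_\phi$ enter $\phi$. Let the state record the actions taken so far, and let only the last transition reveal whether the password was entered. Then $\mathcal Var=0$.

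Fix the learner's randomness and consider the run in which every episode fails. The actual run coincides with it until the password is entered. So the output on task $t$ can succeed only if $\phi$ is one of the at most $nKt$ strings tried in that run, or is that run's $t$-th output. This has probability at most $(nKT+1)/|\Phi|$. ∎

### D.2 Proof of Proposition 2

Let $n=r^{12}$, $T=r$, $\ell=\lceil2\log_2n\rceil$, and $H=\ell(r+1)$. We build each task from $\ell$ fresh samples $(x_j,o_j)\in\{0,1\}^r\times\{0,1\}$.

The task consists of $\ell$ blocks of $r+1$ steps. Its state is a parity bit or an absorbing failure state. In block $j$, the bit accumulates $\langle x_j,a\rangle$, where $a$ lists the first $r$ actions. The block is passed, and the bit is reset, exactly when the last action $a'$ satisfies $\langle x_j,a\rangle\oplus a'=o_j$. The return is $1$ if all blocks are passed and $0$ otherwise.

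These tasks form a class with $C\le6$ and $\log|\mathcal M|\le H$. Hence $d=O(H^5)$, and $n\ge d^2$ for large $r$.

For $\phi\in\{0,1\}^r$, let $\pi_\phi$ play $\phi$ in every block, followed by a $\mathrm{Bernoulli}(1/200)$ action.

With LPN samples, playing the key and then the noise bit is optimal. Thus $\mathcal Var$ is at most $\ell$ times the entropy of the noise, which is less than $0.032\,\ell$. For large $r$, the right side of (6) is at most
$$\frac{0.032\,\ell+\log2}{\frac12\log n}+0.07<\frac12 .$$

With uniform samples, condition on the vectors $x_j$. Each task is then a lock with the fresh uniform password $(o_j)_{j\le\ell}$. The counting argument of Appendix D.1 bounds the success probability of each output by $nH2^{-\ell}\le H/n=o(1)$.

Run the learner on these tasks, choose $t$ uniformly, and execute $\hat\pi_t$ once on task $t$. If the learner achieves (6), this episode succeeds with probability above $1/2$ for LPN samples and $o(1)$ for uniform samples. A polynomial-time learner would therefore contradict LPN. ∎

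## E Limitations

The results concern finite-horizon tasks and require Assumption 1. The algorithms are model-based and enumerate $\Phi$, and $\mathcal Alg^{(2)}$ also optimizes over histories. They do not establish global convergence of the gradient method in [19]. The polynomial $d$ has not been optimized, and the leading constants are shown to be sharp only when $\log n$ dominates $\log d$. We report no experiments.
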